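\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\dist}{\operatorname{dist}}

\title{Ridge Regression on Large Partition Ensembles\\ Is Not Robust to Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of random partitions defines a kernel, which can be used for local averaging or for ridge regression. Clemens-Sewall and O'Reilly showed that the local average can attain minimax rates under covariate shift. They left open the robustness of models built on the infinite-ensemble limit, the Laplace kernel. We show that Laplace kernel ridge regression is minimax-optimal in dimension one, while in higher dimensions it can fail even to be uniformly consistent. For Lipschitz regression with a uniform target in dimension $d\ge3$, it can be tuned to be uniformly consistent if the integrated transfer exponent is below $d+2+\frac{2}{d-1}$, and it cannot if the exponent is above $d+2+\frac{2}{d-2}$. In dimension $d\ge8$, every continuous kernel fails: at a fixed finite exponent, one positive constant bounds the worst-case risk from below for all such kernels, penalties and sample sizes. Sufficiently large finite ensembles inherit both lower bounds, whereas a single Mondrian tree is uniformly consistent.
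\end{abstract}

\section{Introduction}

In regression under covariate shift, the training features come from a source distribution $\nu$, the test point comes from a target distribution $\mu$, and the two share a regression function. A transfer exponent $\gamma$ measures how little source mass may lie near a test point \cite{KM,PMW,GK}. For $\beta$-H\"older regression functions with $\beta\le1$, a local average attains the rate $n^{-2\beta/(2\beta+\gamma)}$ when $\gamma$ is an integrated transfer exponent \cite{PMW}. Every finite exponent therefore permits learning at a polynomial rate.

Clemens-Sewall and O'Reilly \cite{CO} carried this theory over to local averages weighted by the kernel of $M$ random partitions. They proved that enough Mondrian trees attain the rate above on a family of severe shifts. Their bounds are designed for small ensembles. In a footnote they suggest treating large ensembles through the limiting Laplace kernel, and they point out that it is unknown how models based on that kernel respond to covariate shift.

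We answer this question for ridge regression, the use for which random binning features and the Mondrian kernel were proposed \cite{RR,Balog}. Unlike a local average, a ridge fit can give labels negative weights. We show that a source with a finite transfer exponent can force these weights to be so large that small oscillations of the regression function produce errors of constant size.
\begin{enumerate}
\item If $d>2\beta+5$ and $\gamma$ is large enough, no sequence of continuous kernels and penalties is uniformly consistent (Theorem~\ref{tm:general}). The kernels may be nonstationary and may depend on $n$ in any way. The condition on $d$ is sharp up to the additive constant (Proposition~\ref{pr:smooth}).
\item The same failure occurs for large finite ensembles, although one Mondrian tree is uniformly consistent for every $d$ and $\gamma$ (Section~\ref{sc:ensembles}).
\item For the Laplace kernel, failure occurs with a uniform target, in low dimension and under moderate shift. We locate the critical exponent in an interval of length $O(d^{-2})$ near $d+2\beta$ (Theorem~\ref{tm:laplace}). In dimension one there is no failure, and the minimax rate is attained (Proposition~\ref{pr:line}).
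\end{enumerate}
These results do not conflict with \cite{CO}, whose estimator is a local average. They show that its guarantees depend on that choice.

\subsection{Notation}

Features lie in $[0,1]^d$. Distances $|x-y|$ are in the supremum norm, and $B(x,r)$ is the closed ball in the cube. We write $|S|$ for the cardinality of a finite set, $|E|$ for the volume of a Borel set, and $|\pi|$ for the mass of a positive measure. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$, and $\|\cdot\|_2$ refers to Lebesgue measure.

A kernel is a symmetric positive semidefinite function $K$. Its reproducing kernel Hilbert space (RKHS) is $\cH$, with norm $\|\cdot\|_K$, and $K_x=K(x,\cdot)$. Unless we say otherwise, the constants hidden by $\lesssim$ and $\asymp$ depend only on $d$, $\beta$ and $\gamma$.

\subsection{Related Work on Kernel Methods under Covariate Shift}

Rates governed by transfer exponents and their refinements have mostly been attained by local estimators \cite{KM,PMW,GK,Zam,CO}. For ridge regression with the regression function in $\cH$, Ma, Pathak and Wainwright \cite{MPW} proved optimality up to logarithms under bounded density ratios, and consistency under square-integrable ones. For regression functions outside $\cH$, Gogolashvili et al.\ \cite{Gog} showed that the unweighted fit converges to the source projection onto the model, which can differ from the target projection. Liu and Guo \cite{LG} give upper bounds for weighted fits.

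The closest lower bound is that of Amortila, Cao and Krishnamurthy \cite{ACK}. They construct a class of two functions over which least squares multiplies the squared misspecification error by the density ratio. Our examples exhibit the same kind of amplification. Here, however, the modeler chooses the function space and may make it arbitrarily rich, while the shift must obey a fixed exponent.

Without shift, Hou and Li \cite{HL} give bias counterexamples for specially built Sobolev-equivalent kernels. Sch\"olpple and Steinwart \cite{SS} show that rough H\"older spaces do not embed in any RKHS with a bounded kernel, which by itself does not prevent consistency. The sum of the absolute label weights is studied in interpolation theory as the Lebesgue constant \cite{VB,HNW}. Making that constant large is not enough for our purposes. It must outgrow the H\"older modulus at the spacing of the design, on a design that a source with a fixed exponent produces from $n$ samples.

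\subsection{Background on Partition Kernels}

Let $Z_x^1,\dots,Z_x^M$ be the cells containing $x$ in $M$ independent copies of a random partition, drawn independently of the data. The ensemble kernel and its limit are
\[
K^M(x,y)=\frac1M\sum_{m=1}^M\mathbf 1_{y\in Z_x^m},\qquad K(x,y)=\Prob[y\in Z_x^1].
\]
Every STIT tessellation has a continuous limit kernel \cite{OT}. For the Mondrian tessellation with lifetime $\lambda$, the cell of $x$ is $x+\lambda^{-1}\prod_j[-T_j^-,T_j^+]$, where the $T_j^\pm$ are independent unit exponentials \cite{MGS}. Its limit is the Laplace kernel $L_\lambda(x,y)=e^{-\lambda\|x-y\|_1}$.

\subsection{Organization}

Section~\ref{sc:setup} defines the estimators and their risks. Section~\ref{sc:general} states the lower bound for general kernels, and Section~\ref{sc:ensembles} transfers it to finite ensembles. Section~\ref{sc:laplace} treats the Laplace kernel. The two theorems are proved in the appendices.

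\section{Ridge Estimators under Covariate Shift}\label{sc:setup}

The following hypotheses are in force throughout.

\begin{hypothesis}[Integrated Transfer Exponent]
The pair $(\nu,\mu)$ belongs to the class $\cD_\gamma$ of pairs of probability measures on $[0,1]^d$ such that
\[
\E_{X\sim\mu}\left[\frac1{\nu(B(X,r))}\right]\le 2^{d+1}r^{-\gamma}\qquad\text{for all }0<r\le1.
\]
\end{hypothesis}

Any larger fixed constant could replace $2^{d+1}$.

\begin{hypothesis}[Smoothness]
The regression function $f^*$ belongs to the H\"older ball $\cF_\beta$. That is, with $k=\lceil\beta\rceil-1$, its derivatives of orders $0,\dots,k$ are bounded by $1$, and those of order $k$ are $(\beta-k)$-H\"older with constant $1$.
\end{hypothesis}

Sums of disjoint smooth bumps show that, for $\eta\le1$, any values of modulus at most $c\eta^\beta$ on an $\eta$-separated set extend to a member of $\cF_\beta$ with the same supremum norm. Here $c>0$ depends only on $d$ and $\beta$.

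\begin{hypothesis}[Sampling]
The features $X_1,\dots,X_n\sim\nu$, the test point $X\sim\mu$ and the errors $\xi_i\sim N(0,\sigma^2)$ are independent, and $Y_i=f^*(X_i)+\xi_i$. The noise level $\sigma\ge0$ is fixed.
\end{hypothesis}

\begin{definition}
The \emph{ridge estimator} with kernel $K$ and penalty $\tau>0$ is the minimizer $\hat f$ over $\cH$ of
\[
J(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2+\tau\|g\|_K^2 .
\]
Its \emph{risk} is $\E[1\wedge(\hat f(X)-f^*(X))^2]$. If the kernel is random, this expectation also averages over the kernel. We write $\cR_n^\gamma(K,\tau)$ for the supremum of the risk over $\cD_\gamma\times\cF_\beta$, and $\cU_n^\gamma(K,\tau)$ for the same supremum restricted to $\mu=\Unif([0,1]^d)$. \emph{Uniform consistency} means that the relevant supremum tends to zero.
\end{definition}

Truncating the loss makes our lower bounds stronger. The risk is at most the mean squared error of $\hat f$, and it is within a factor of $9$ of the mean squared error of $\hat f$ clipped to $[-2,2]$.

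The next lemma collects standard facts; see \cite{KHSS} for background. Let $\hat\nu$ be the empirical distribution of the features, and put $\|g\|_*^2=\|g\|_K^2+\tau^{-1}\|g\|_{\hat\nu}^2$. Let $G_x\in\cH$ represent evaluation at $x$ in this norm, and let $P(x)=G_x(x)=\sup_{g\neq 0} g(x)^2/\|g\|_*^2$.

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item[(a)] We have $\tau\hat f=\frac1n\sum_i(Y_i-\hat f(X_i))K_{X_i}$ and $\hat f(x)=\frac1{n\tau}\sum_iG_x(X_i)Y_i$. If $Y_i=g(X_i)$ for some $g\in\cH$ and all $i$, then $\|g-\hat f\|_*\le\|g\|_K$.
\item[(b)] Given the features, $\hat f(x)$ has variance at most $\sigma^2P(x)/(n\tau)$. Also $P(x)\le K(x,x)$, and for every $r>0$,
\[
P(x)\le2\sup_{y\in B(x,r)}\|K_x-K_y\|_K^2+\frac{2\tau}{\hat\nu(B(x,r))}.
\]
\item[(c)] For $u\ge0$ and $0<r\le1$, we have $\Prob[\hat\nu(B(X,r))\le u]\lesssim(u+1/n)r^{-\gamma}$.
\item[(d)] The risk is at least half of what it would be with $\sigma=0$.
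\end{enumerate}
\end{lemma}

\begin{proof}
The two identities in (a) are forms of the normal equation. The inequality follows from $J(g)=J(\hat f)+\tau\|g-\hat f\|_*^2$.

For (b), the variance equals $\sigma^2\|G_x\|_{\hat\nu}^2/(n\tau^2)$, and $\|G_x\|_{\hat\nu}^2\le\tau P(x)$. The first bound on $P$ follows from $\|g\|_*\ge\|g\|_K$. For the second, average $g(x)^2\le2\|K_x-K_y\|_K^2\|g\|_K^2+2g(y)^2$ over the sample points $y\in B(x,r)$.

For (c), a binomial variable $N$ with parameters $n$ and $p$ has $\E[(1+N)^{-1}]\le1/(np)$. Markov's inequality gives $\Prob[N\le nu]\le(u+1/n)/p$, and we integrate over $X$.

For (d), the noise adds a conditionally symmetric term to $\hat f(X)$. With probability at least $1/2$ this term does not decrease the absolute error.
\end{proof}

\section{Risk Lower Bound for General Continuous Kernels}\label{sc:general}

\begin{theorem}\label{tm:general}
Let $\beta>0$ and $d>2\beta+5$. There are $\gamma_0<\infty$ and $c>0$, depending only on $d$ and $\beta$, such that
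\[
\cR_n^\gamma(K,\tau)\ge c
\]
for all $\gamma\ge\gamma_0$, all $n\ge1$, all $\tau>0$ and all continuous kernels $K$ on $[0,1]^d$. If $\beta\le1$ and $d\ge8$, one can take $\gamma_0=900$.
\end{theorem}

The proof is in Appendix~\ref{sc:proof_general}. We have not optimized $\gamma_0$. No modulus of continuity is assumed for $K$.

In outline, a small risk on sources with two or three atoms forces the map $x\mapsto K_x$ to vary slowly and to separate distant points. Lebesgue's covering theorem then yields a small ball on which $\cH$ supplies four coordinate functions. We place the source on two nearby parallel hyperplanes in these coordinates. Averages over hyperplanes vary smoothly with the offset, so the fit must extrapolate the slope it observes between the two. The last $d-5$ ambient coordinates are used to keep the atoms far apart, which lets a H\"older function display an arbitrarily large slope.

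The dependence on $\beta$ in the condition $d>2\beta+5$ cannot be improved.

\begin{proposition}\label{pr:smooth}
If $d<2\beta$, there is a continuous kernel $K$ with $\cR_n^\gamma(K,1/n)\to0$ for every $\gamma>0$.
\end{proposition}

\begin{proof}
Let $\cH$ be the Sobolev space $H^s([0,1]^d)$ with $d/2<s<\beta$. It has a continuous kernel and contains $\cF_\beta$ as a bounded set. By Lemma~\ref{lm:basic}(a) and (b), the conditional mean squared error at $x$ is at most $(\|f^*\|_K^2+\sigma^2)P(x)$. Parts (b) and (c), with $r=n^{-1/(2\gamma)}$, show that $P(X)\to0$ in probability, uniformly over $\cD_\gamma$.
\end{proof}

\section{Consequences for STIT Ensembles}\label{sc:ensembles}

A finite ensemble has a discontinuous kernel, but its risk approaches that of its limit at a rate that does not depend on the source or the target.

\begin{lemma}\label{lm:finite}
For any random partition and any $(\nu,\mu,f^*)$, the risks of the ridge estimators with kernels $K^M$ and $K$ and common penalty $\tau$ differ by at most $(\tau^{-1}+\tau^{-2})\sqrt{(1+\sigma^2)/M}$.
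\end{lemma}

\begin{proof}
Write $\hat f(x)=n^{-1}k_x^\top(\mathbf K/n+\tau I)^{-1}Y$, where $\mathbf K$ is the Gram matrix and $k_x=(K(x,X_i))_i$. Kernel values lie in $[0,1]$. By the resolvent identity, the two predictions differ by at most
\[
\left(\frac{\|k_x-k_x^M\|}{\tau\sqrt n}+\frac{\|\mathbf K-\mathbf K^M\|_F}{\tau^2n}\right)\frac{\|Y\|}{\sqrt n},
\]
with Euclidean and Frobenius norms. Each value of $K^M$ is unbiased with variance at most $1/(4M)$, and $\E\|Y\|^2\le n(1+\sigma^2)$. The claim follows because the loss is $2$-Lipschitz.
\end{proof}

\begin{corollary}\label{cr:finite}
Take $d$, $\beta$ and $\gamma$ as in Theorem~\ref{tm:general}. There is a constant $C$, depending only on $d$ and $\beta$, such that $\cR_n^\gamma(K^M,\tau)\gtrsim1$ whenever the limit kernel is continuous and
\begin{equation}\label{eq:largeM}
M\ge C(1+\sigma^2)(1\vee\tau^{-4}).
\end{equation}
This applies to STIT ensembles with any lifetime and any directional distribution.
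\end{corollary}

The hard source here is chosen without seeing the partitions. Some lower bound on $M$ is necessary, as the next result shows.

\begin{proposition}\label{pr:tree}
Let $\beta\le1$. For every $d$ and $\gamma$, a single Mondrian tree with lifetime $\lambda=n^{1/(2\gamma)}$ satisfies $\cR_n^\gamma(K^1,1/n)\to0$.
\end{proposition}

\begin{proof}
If the cell $Z_X^1$ holds $N$ sample points, the prediction is the sum of their labels divided by $N+1$. The diameter of the cell tends to zero in probability. With $r=1/(\lambda\log n)$, the cell contains $B(X,r)$ with probability at least $e^{-2d\lambda r}\to1$. Since $nr^\gamma\to\infty$, Lemma~\ref{lm:basic}(c) gives $N\to\infty$ in probability. These limits are uniform over $\cD_\gamma$. The conditional bias and variance therefore vanish in probability, uniformly.
\end{proof}

Thus, with the penalty $\tau=1/n$, one tree is uniformly consistent, while $C(1+\sigma^2)n^4$ trees are not for any choice of lifetimes.

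\section{Laplace Kernel Ridge Regression on Example Covariate Shifts}\label{sc:laplace}

The hard targets in Theorem~\ref{tm:general} are point masses, and the exponent is large. For the Laplace kernel we can take the target to be uniform, as in the example studied in \cite{CO}, and nearly determine the critical exponent.

\begin{theorem}\label{tm:laplace}
Let $\beta\le1$ and $d\ge2$. Put
\[
\gamma_-=d+\frac{2\beta d}{d-\beta},\qquad\gamma_+=d+\frac{2\beta(d-1)}{d-1-\beta},
\]
where $\gamma_+=\infty$ if $(d,\beta)=(2,1)$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_+$, then $\cU_n^\gamma(L_\lambda,\tau)\gtrsim1$ for all $n\ge1$, $\lambda>0$ and $\tau>0$.
\item[(b)] If $\gamma<\gamma_-$, then $\cU_n^\gamma(L_{\lambda_n},1/n)\to0$ for suitable lifetimes $\lambda_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sc:proof_laplace}. For Lipschitz functions in dimension $10$, for example, the critical exponent lies between $12.22$ and $12.25$. By Lemma~\ref{lm:finite}, part (a) also holds for Mondrian ensembles that satisfy \eqref{eq:largeM}, with $C$ now depending on $\gamma$ as well.

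The hard source concentrates on the corners of many small staircases. The alternating sum of a function over the corners of a staircase is the integral of its mixed derivative over the region beneath. Tiny labels at the corners can therefore force the fit to be large on a set of substantial volume.

In dimension one the weights are nonnegative, and this mechanism is absent.

\begin{proposition}\label{pr:line}
Let $d=1$, $\beta\le1$ and $\gamma>1$. Put $h=n^{-1/(2\beta+\gamma)}$. The ridge estimator with kernel $L_1$ and penalty $\tau=h^{\gamma+1}$ satisfies
\[
\E[(\hat f(X)-f^*(X))^2]\lesssim(1+\sigma^2)\,n^{-\frac{2\beta}{2\beta+\gamma}}
\]
uniformly over $\cD_\gamma\times\cF_\beta$. This is the minimax rate \cite[Theorem 2]{PMW}.
\end{proposition}

\begin{proof}
We work on $\R$, where $\|g\|_K^2=\frac12\int(g^2+g'^2)$. Fix $x$, and write $G=G_x$, $P=P(x)\le1$ and $w=G\hat\nu/\tau$. The function $G/P$ is the unique minimizer of $\|g\|_*$ subject to $g(x)=1$. Clipping to $[0,1]$ does not increase this norm, so $0\le G\le P$ and $w\ge0$.

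The definition of $G$ gives $\frac12(G-G'')=\delta_x-w$. In particular $G(y)\le Pe^{-\dist(y,[0,1])}$. Integrating this equation against $1$ and against $|y-x|$ yields
\[
0\le1-|w|=\tfrac12\int G\le\tfrac32P,\qquad\int|y-x|\,dw(y)\le P .
\]
The conditional mean of $\hat f(x)$ is $\int f^*dw$. By Jensen's inequality, the conditional bias is at most $P^\beta+\frac32P\le\frac52P^\beta$.

By Lemma~\ref{lm:basic}(b), $P(x)\le4r+2\tau/\hat\nu(B(x,r))$. Part (c) then gives
\[
\Prob[P(X)>6r]\lesssim(h/r)^{\gamma+1}+h^{2\beta}(h/r)^\gamma .
\]
Since $\gamma>1$ and $\gamma+1>2\beta$, integration over $r\in[h,1]$ gives $\E P(X)^{2\beta}\lesssim h^{2\beta}$ and $\E P(X)\lesssim h$. The variance term is therefore $\lesssim\sigma^2h/(n\tau)=\sigma^2h^{2\beta}$.
\end{proof}

\section{Conclusion}

The robustness of a partition ensemble to covariate shift depends on how its leaves are fitted. With local averaging, more trees help to control the variance \cite{CO}. With a joint ridge fit, many trees approximate a continuous kernel, and in high enough dimension every continuous kernel fails under some shift of finite exponent.

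Our lower bounds are worst-case statements. The kernel and its tuning may depend on $n$, $\beta$, $\gamma$ and $\sigma$, and the hard instance depends on these choices. We do not treat tuning from the data. We also leave open the interval $[\gamma_-,\gamma_+]$, which is unbounded for Lipschitz functions in the plane, the best additive constant in Theorem~\ref{tm:general}, and the behavior of ensembles of intermediate size.

\appendix

\section{Proof of Theorem~\ref{tm:general}}\label{sc:proof_general}

Put $q=d-5>2\beta$. Since $\cD_\gamma$ grows with $\gamma$, it suffices to treat one exponent $\gamma>1$ with
\begin{equation}\label{eq:gamma}
\frac{7d}{\gamma-1}<\min\left\{\frac19,\ \frac3{16}\Big(1-\frac{2\beta}q\Big)\right\}.
\end{equation}
For $d=8$ and $\beta\le1$, the value $\gamma=900$ qualifies. It then also works for $d>8$: put both measures on an eight-dimensional face, and let $f^*$ ignore the other coordinates.

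Suppose the theorem fails. By Lemma~\ref{lm:basic}(d), there is a sequence of triples $(n,K,\tau)$ whose worst-case risk with $\sigma=0$ is at most $\varepsilon^2$, where $\varepsilon\to0$. Replacing $K$ by $K/\tau$, we take $\tau=1$. We write $\|\cdot\|$ for $\|\cdot\|_K$. All limits are taken along this sequence and are uniform over points of the cube. All claims are made for small enough $\varepsilon$.

\subsection*{Step 1: Sources with at most three atoms}

\begin{lemma}\label{lm:weights}
Let $S$ consist of one or two points, and let $r=\dist(x,S)>0$. Write $K_x=\sum_{y\in S}w_yK_y+k^\perp$, where $k^\perp$ is orthogonal to each $K_y$. Then every $f\in\cF_\beta$ satisfies
\[
\Big|f(x)-\sum_{y\in S}w_yf(y)\Big|\le3\varepsilon\Big(1+\sum_{y\in S}|w_y|+\Gamma\Big)
\]
with $\Gamma=2r^\gamma\|k^\perp\|^2$. If $nr^\gamma\le1/2$, the inequality holds with $\Gamma=0$.
\end{lemma}

\begin{proof}
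Take $f^*=f$ and $\nu=\frac12r^\gamma\delta_x+(1-\frac12r^\gamma)\Unif(S)$. For every $y\in S\cup\{x\}$ and $u\le1$ we have $\nu(B(y,u))\ge u^\gamma/4$, so $(\nu,\delta_y)\in\cD_\gamma$. Hence $|\hat f(y)-f(y)|>3\varepsilon$ has probability at most $1/9$ at each of these points.

By Markov's inequality, $\hat\nu(\{x\})>2r^\gamma$ has probability at most $1/4$. If $nr^\gamma\le1/2$, so does $\hat\nu(\{x\})>0$. Choose a sample on which all the errors are at most $3\varepsilon$ and $\hat\nu(\{x\})\|k^\perp\|^2\le\Gamma$. Pairing the normal equation with $k^\perp$ gives
\[
\hat f(x)-\sum_{y\in S}w_y\hat f(y)=\langle\hat f,k^\perp\rangle=\hat\nu(\{x\})\,(f(x)-\hat f(x))\,\|k^\perp\|^2,
\]
and the claim follows.
\end{proof}

Apply the lemma with $S=\{y\}$, $f(x)=cr^\beta$ and $w_yf(y)=-cr^\beta|w_y|$. Taking $r=(2n)^{-1/\gamma}$ gives $cr^\beta\le3\varepsilon$, so $n\to\infty$. Taking $r\ge1/4$ gives
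\begin{equation}\label{eq:far}
\dist(K_x,\R K_y)^2\gtrsim1/\varepsilon\qquad\text{whenever }|x-y|\ge1/4 .
\end{equation}
In particular $K_x\ne0$ for all $x$.

\subsection*{Step 2: The feature map varies slowly}

Let $e_x=K_x/\|K_x\|$. Define
\[
\theta(x)=\min_{1\le k\le5}\ \max_{s\in\{0,1\}}\ \min_{z:\,z_k=s}\|e_x-e_z\|,
\]
and set
\[
A(x)=\|K_x\|^2\theta(x)^2,\qquad a(x)=n\wedge A(x),\qquad h(x)=a(x)^{-1/(\gamma-1)}.
\]
Then $\theta\le2$ and $|\theta(x)-\theta(y)|\le\|e_x-e_y\|$. For each $x$ there is a point $z$ with
\begin{equation}\label{eq:z}
|x-z|\ge1/2,\qquad\|e_x-e_z\|\le\theta(x).
\end{equation}
To find it, use the minimizing $k$ and whichever of its two faces is farther from $x$. By \eqref{eq:far}, $A(x)\gtrsim1/\varepsilon$. Hence $\theta(x)>0$, $a(x)\to\infty$ and $h(x)\to0$.

\begin{lemma}\label{lm:slow}
If $y\in B(x,h(x))$, then $\|e_y-e_x\|<\theta(x)/20$ and $1/2<\|K_y\|/\|K_x\|<2$.
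\end{lemma}

\begin{proof}
Suppose not, and write $\theta=\theta(x)$. By continuity there is a point $y\ne x$ in the ball at which all the inequalities hold weakly and one is an equality. Then $\dist(K_x,\R K_y)^2$ and $\dist(K_y,\R K_x)^2$ are both at most $A(x)$.

Take $z$ from \eqref{eq:z}. Apply Lemma~\ref{lm:weights} to $x$ with $S=\{y\}$ and with $S=\{y,z\}$, and again with $x$ and $y$ exchanged. Since $|x-y|^\gamma\le h(x)/a(x)$, we may take $\Gamma\le1$ in all four cases. Use test functions equal to a small constant $c$ on $B(x,1/4)$ and to $\pm c$ at $z$. For $S=\{y,z\}$ they give
\[
|1-w_y|+|w_z|\lesssim\varepsilon(2+|w_y|+|w_z|),
\]
so $w_y=1+O(\varepsilon)$. The other three cases are the same.

Let $\Pi$ be either the identity or the orthogonal projection onto $K_z^\perp$. By \eqref{eq:far}, $\Pi K_x$ and $\Pi K_y$ are nonzero. The four estimates say that
\[
\langle\Pi K_x,\Pi K_y\rangle=(1+O(\varepsilon))\|\Pi K_y\|^2=(1+O(\varepsilon))\|\Pi K_x\|^2,
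\]
and so $\|\Pi(K_x-K_y)\|=o(\|\Pi K_x\|)$.

With $\Pi$ the identity, we get $\|K_y\|/\|K_x\|\to1$ and $\|e_x-e_y\|\to0$. The equality at $y$ must therefore be $\|e_x-e_y\|=\theta/20$, and $\theta\to0$. With the other $\Pi$, we get $\|\Pi(e_x-e_y)\|=o(\|\Pi e_x\|)=o(\theta)$ by \eqref{eq:z}. The remaining component of $e_x-e_y$ satisfies
\[
|\langle e_x-e_y,e_z\rangle|=\tfrac12\big|\|e_y-e_z\|^2-\|e_x-e_z\|^2\big|\le\theta^2=o(\theta).
\]
Thus $\|e_x-e_y\|=o(\theta)$, a contradiction.
\end{proof}

\subsection*{Step 3: Four coordinates from the RKHS}

This step is a quantitative relative of N\"obeling's projection theorem. It uses ball carving with random radii, in the style of \cite{CKR}. It also uses Lebesgue's covering theorem \cite[Chapter IV]{HW}: if finitely many closed sets cover $[0,1]^5$ and none meets two opposite faces, then some point lies in six of them.

Choose $x_1,x_2,\dots$ successively, with $x_j$ minimizing the continuous function $a$ over
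\[
\{x:|x-x_i|\ge h(x_i)\text{ for all }i<j\}.
\]
The radii $h(x_j)$ do not increase, so $x_1,\dots,x_j$ are $h(x_j)$-separated and
\begin{equation}\label{eq:count}
j\le(2/h(x_j))^d .
\end{equation}
Since $a\le n$, the process stops. The balls $B_j=B(x_j,h(x_j))$ then cover the cube. Put $T_j(z)=\|e_z-e_{x_j}\|^2/\theta(x_j)^2$. By Lemma~\ref{lm:slow}, $T_j<1/400$ on $B_j$.

For any thresholds $\rho_j$ in $I=[1/400,1/100]$, the closed sets
\[
W_j=\{z:T_j(z)\le\rho_j,\ \ T_i(z)\ge\rho_i\text{ for all }i<j\}
\]
cover the cube. By the definition of $\theta(x_j)$, the set $W_j$ does not meet both $\{z_k=0\}$ and $\{z_k=1\}$ for any $k\le5$. Hence every slice $[0,1]^5\times\{v\}$, with $v\in[0,1]^q$, contains a point $z$ of six sets $W_j$. Let $\mathcal J$ be the five smallest of their indices. Membership in the sixth set shows that $T_j(z)=\rho_j$ for $j\in\mathcal J$. It also shows that $z\notin B_i$ for $i\le\max\mathcal J$, so $z\in B_i$ for some $i>\max\mathcal J$.

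Write $v(z)$ for the last $q$ coordinates of $z$. For each $i$ and each five-element set $\mathcal J\subseteq\{1,\dots,i-1\}$, define the compact sets
\[
\Omega_{i,\mathcal J}=\{z\in B_i:T_j(z)\in I\text{ for }j\in\mathcal J\},\qquad
F_{i,\mathcal J}=\{((T_j(z))_{j\in\mathcal J},v(z)):z\in\Omega_{i,\mathcal J}\}.
\]
Draw $v$ and the thresholds independently and uniformly. We have shown that $((\rho_j)_{j\in\mathcal J},v)\in F_{i,\mathcal J}$ for at least one pair $(i,\mathcal J)$. A union bound gives $\sum_{i,\mathcal J}|F_{i,\mathcal J}|\ge|I|^5$. There are at most $i^5$ sets $\mathcal J$ for each $i$, so some pair has $|F_{i,\mathcal J}|\gtrsim i^{-7}$.

Fix this pair. Write $\Omega=\Omega_{i,\mathcal J}$, and write $\theta,A,a,h$ for the values at $x_i$. By \eqref{eq:count},
\[
|F_{i,\mathcal J}|\gtrsim p:=h^{7d}=a^{-7d/(\gamma-1)}.
\]
Relabel the indices in $\mathcal J$ as $0,\dots,4$, and let $b_j$ and $\theta_j$ be the values of $e$ and $\theta(\cdot)$ at the corresponding centers. For $z\in\Omega$ we have $\|e_z-b_j\|\le\theta_j/10$ and $\|e_z-e_{x_i}\|<\theta/20$. It follows that $\theta_j\asymp\theta(z)\asymp\theta$, and that $\langle e_z,b_j\rangle=1-\theta_j^2T_j(z)/2\ge0.98$.

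For $g\in\cH$ and $z\in\Omega$, define
\[
\tilde g(z)=\frac{g(z)}{\theta\langle K_z,b_0\rangle},\qquad
\zeta(z)=\frac1\theta\left(\frac{e_z}{\langle e_z,b_0\rangle}-b_0\right).
\]
By Lemma~\ref{lm:slow}, the denominator of $\tilde g$ is $\asymp\sqrt A$. Moreover,
\begin{equation}\label{eq:affine}
\tilde g(z)=\theta^{-1}\langle g,b_0\rangle+\langle g,\zeta(z)\rangle,\qquad\|\zeta(z)\|\lesssim1 .
\end{equation}
The choice $g=\theta b_0$ gives $\tilde g=1$. For $1\le j\le4$, the choice $g=(b_j-b_0)/\theta$ gives the function
\[
u_j(z)=\frac{\theta_0^2T_0(z)-\theta_j^2T_j(z)}{\theta^2\,(2-\theta_0^2T_0(z))},\qquad |u_j(z)|\lesssim1 .
\]
All five choices of $g$ have norm $\lesssim1$. For fixed $T_0$, the map $(T_1,\dots,T_4)\mapsto u=(u_1,\dots,u_4)$ is affine with Jacobian $\asymp1$. By Fubini's theorem, the compact set
\[
E_0=\{(u(z),v(z)):z\in\Omega\}\subseteq\R^4\times[0,1]^q
\]
has volume $\gtrsim p$.

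\subsection*{Step 4: An extrapolation formula with separated nodes}

Set
\[
\eta=\frac1{\lceil a^{3/(4q)}\rceil},\qquad t=\frac p{\log a},\qquad\ell=\frac{\eta^{q/2}\log a}p .
\]
Then $\eta^{-q}\asymp a^{3/4}$, and \eqref{eq:gamma} gives
\begin{equation}\label{eq:scales}
t\eta^\beta/\ell\to\infty,\qquad\ell=o(t),\qquad a^{-1/9}=o(t).
\end{equation}
Divide $[0,1)^q$ into half-open cubes of side $\eta$, and sort them into $2^q$ classes by the parities of their indices. Distinct cubes in one class are at distance at least $\eta$. Keep a class such that the part $E$ of $E_0$ lying over it has $|E|\gtrsim p$.

Fix a Borel right inverse $z:E\to\Omega$ of the map $(u,v)$, for instance the lexicographically smallest preimage. For a unit vector $\omega\in\R^4$ and $s\in\R$, let $\pi_{\omega,s}$ be the image under $z$ of $(3+q)$-dimensional Lebesgue measure on $E\cap\{\omega\cdot u=s\}$. Put
\[
\Phi=(1,\zeta):\Omega\to\R\oplus\cH,\qquad R(\omega,s)=\int\Phi\,d\pi_{\omega,s}.
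\]
Then $R$ is the Radon transform of $\Psi(u)=\int\mathbf 1_E(u,v)\Phi(z(u,v))\,dv$. This function is supported in a ball of radius $\lesssim1$, and $\int\|\Psi\|^2\lesssim|E|$.

We now use the classical smoothing property of the Radon transform \cite[Chapter II]{Nat}. The error of linear extrapolation,
\[
\Delta(\omega,s)=R(\omega,s+t)-\Big(1-\frac t\ell\Big)R(\omega,s)-\frac t\ell R(\omega,s+\ell),
\]
is obtained from $R(\omega,\cdot)$ by the Fourier multiplier $e^{\mathrm it\xi}-1-\frac t\ell(e^{\mathrm i\ell\xi}-1)$. Since $\ell\le t$, this multiplier has modulus at most $\min(2|t\xi|,|t\xi|^2)\le2|t\xi|^{3/2}$. The Fourier transform of $R(\omega,\cdot)$ at $\xi$ is $\hat\Psi(\xi\omega)$. Plancherel's theorem, applied coordinatewise in the separable space $\R\oplus\cH$, and polar coordinates in $\R^4$ give
\[
\iint\|\Delta\|^2\,ds\,d\omega\lesssim t^3\iint|\xi|^3\|\hat\Psi(\xi\omega)\|^2\,d\xi\,d\omega\lesssim t^3|E| .
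\]
Both $\Delta(\omega,s)$ and $\pi_{\omega,s+t}$ vanish unless $|s|\lesssim1$. By the Cauchy--Schwarz inequality,
\[
\iint\|\Delta\|\,ds\,d\omega\lesssim t^{3/2}|E|^{1/2}\lesssim\frac{t|E|}{\sqrt{\log a}},
\qquad\text{whereas}\qquad\iint|\pi_{\omega,s+t}|\,ds\,d\omega\asymp|E|.
\]
So $|\pi_{\omega,s+t}|-(\log a)^{1/4}\|\Delta(\omega,s)\|/t\gtrsim p$ at some $(\omega,s)$. Fix this point and write $\pi=\pi_{\omega,s+t}$. We have $|\pi|\gtrsim p$ and $\|\Delta(\omega,s)\|=o(t|\pi|)$.

Next we discretize by Maurey's sampling argument \cite{Pis}. Consider the signed measure
\[
w=\Big(1-\frac t\ell\Big)\pi_{\omega,s}+\frac t\ell\,\pi_{\omega,s+\ell}.
\]
For each kept cube $Q$, its total variation $m_Q$ on $\{v\in Q\}$ is $\lesssim\eta^qt/\ell$. Independently for each $Q$ with $m_Q>0$, draw $z_Q$ from the normalized variation measure of $w$ on $\{v\in Q\}$. Let $w_Q$ be $m_Q$ times the sign of $w$ at $z_Q$. Then $\sum_Qw_Q\Phi(z_Q)$ has mean $\int\Phi\,dw$, and its variance is
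\[
\lesssim\sum_Qm_Q^2\lesssim\eta^q(t/\ell)^2=(tp/\log a)^2 .
\]
Some realization therefore satisfies
\begin{equation}\label{eq:quadrature}
\Big\|\int\Phi\,d\pi-\sum_Qw_Q\Phi(z_Q)\Big\|=o(t|\pi|).
\end{equation}
The set $S$ of the points $z_Q$ is $\eta$-separated and has $|S|\le\eta^{-q}$. It is nonempty, by the first coordinate of \eqref{eq:quadrature}.

By Step 3 there is a function $g\in\cH$ with $\|g\|\lesssim1$ and $\tilde g=\omega\cdot u-s$. Thus $\tilde g\in\{0,\ell\}$ on $S$, while $\tilde g=t$ holds $\pi$-almost everywhere.

\subsection*{Step 5: The hard instance}

Let $\bar\nu=\Unif(S)$, and let $\bar g$ be the ridge fit to one noiseless observation of $g$ at each point of $S$. By Lemma~\ref{lm:basic}(a), the residual $\psi=g-\bar g$ has $\|\psi\|^2+\|\psi\|_{\bar\nu}^2\lesssim1$. Hence $\|\tilde\psi\|_{\bar\nu}\lesssim A^{-1/2}$. In particular $|\tilde\psi|\lesssim1$ at some point of $S$, which bounds the constant term in \eqref{eq:affine}. So $\tilde\psi$ is the inner product of $\Phi$ with a vector of norm $\lesssim1$. Also,
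\[
\Big|\sum_Qw_Q\tilde\psi(z_Q)\Big|\lesssim\frac t\ell A^{-1/2}\lesssim\frac t\ell\,\eta^{q/2}=o(tp).
\]
Now \eqref{eq:quadrature} gives $\int\tilde\psi\,d\pi=o(t|\pi|)$. There is therefore a point $x\in\Omega$ with $\tilde g(x)=t$ and $\tilde\psi(x)\le t/2$. This point is not in $S$, and
\begin{equation}\label{eq:big}
\bar g(x)\gtrsim t\sqrt A .
\end{equation}

On the $\eta$-separated set $S$ we have $|g|\lesssim\ell\sqrt A$. So there is a function $f$ with $f=g$ on $S$, with $\|f\|_\infty\lesssim\ell\sqrt A$, and with $f/H\in\cF_\beta$ for some $H\asymp\ell\sqrt A\,\eta^{-\beta}$. Take
\[
f^*=f/H,\qquad\mu=\delta_x,\qquad\nu=(2h)^\gamma\delta_x+(1-(2h)^\gamma)\bar\nu .
\]
Since $\Omega\subseteq B_i$, we have $S\subseteq B(x,2h)$. Thus $\nu(B(x,r))\ge r^\gamma$ for all $r\le1$, and $(\nu,\mu)\in\cD_\gamma$.

It remains to pass from $\bar g$ to the fit on a random sample. With probability tending to one,
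\begin{equation}\label{eq:event}
\hat\nu(\{z\})=(1+O(a^{-1/9}))\,\bar\nu(\{z\})\ \text{ for all }z\in S,\qquad A\,\hat\nu(\{x\})\le\sqrt h .
\end{equation}
The first statement follows from Chernoff's bound and a union bound, because $n\ge a$ and $|S|\lesssim a^{3/4}$. For the second, note that $\nu(\{x\})=2^\gamma h/a$. If $a=A$, use Markov's inequality. If $a=n$, the point $x$ is sampled at all with probability at most $2^\gamma h$.

Assume \eqref{eq:event}. The sample fit to $f$ is $H\hat f$; put $\phi=H\hat f-\bar g$. Subtracting the two normal equations gives
\[
\|\phi\|_*^2=\int(f-\bar g)\,\phi\;d(\hat\nu-\bar\nu)
\lesssim a^{-1/9}\|\psi\|_{\bar\nu}\|\phi\|_{\bar\nu}+\hat\nu(\{x\})^{1/2}\,|f(x)-\bar g(x)|\,\|\phi\|_{\hat\nu}.
\]
Here $\|\phi\|_{\bar\nu}\lesssim\|\phi\|_{\hat\nu}\le\|\phi\|_*$. By \eqref{eq:scales} and \eqref{eq:big}, we have $|f(x)|=o(\bar g(x))$ and $a^{-1/9}=o(\bar g(x)/\sqrt A)$. Hence $\|\phi\|_*=o(\bar g(x)/\sqrt A)$.

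By \eqref{eq:affine}, $|\tilde\phi(x)|\lesssim\|\phi\|+\|\tilde\phi\|_{\bar\nu}\lesssim\|\phi\|_*$, so $|\phi(x)|=o(\bar g(x))$. Consequently,
\[
|\hat f(x)-f^*(x)|\ge\frac{\bar g(x)}{2H}\gtrsim\frac{t\eta^\beta}\ell\to\infty .
\]
The risk on this instance tends to $1$, which contradicts the bound $\varepsilon^2$. \qed

\section{Proof of Theorem~\ref{tm:laplace}}\label{sc:proof_laplace}

Here $\mu=\Unif([0,1]^d)$. We use the RKHS of $L_\lambda$ on all of $\R^d$, which gives the same estimator. In one dimension its squared norm is $(2\lambda)^{-1}\int(\lambda^2g^2+g'^2)$. Taking tensor products,
\begin{equation}\label{eq:pen}
\Pen(g):=\tau\|g\|_{L_\lambda}^2=\kappa\sum_{I\subseteq\{1,\dots,d\}}\lambda^{2(d-|I|)}\|\partial_Ig\|_2^2,\qquad\kappa=\frac\tau{(2\lambda)^d},
\end{equation}
where $\partial_I=\prod_{i\in I}\partial_i$. Write $D=\partial_1\cdots\partial_d$. The integral of $Dg$ over a box is the alternating sum of $g$ over the corners of the box.

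\subsection*{Part (a)}

Fix $\gamma'=(\gamma_++\gamma)/2$. Suppose the claim fails. By Lemma~\ref{lm:basic}(d), there is a sequence of triples $(n,\lambda,\tau)$ along which the worst-case risk with $\sigma=0$ tends to zero.

We use the following sources. Given an integer $m\ge1$ and a finite set $S\subseteq[0,1]^d$, put $b=\frac12m^{d-\gamma}$. With probability $b$, the source $\nu_{m,S}$ produces a uniform \emph{background point}. Otherwise it produces an \emph{atom} $(k+s)/m$, with $(k,s)$ uniform on $\{0,\dots,m-1\}^d\times S$. We call $(k+[0,1]^d)/m$ the $k$th \emph{block}.

If $r<1/m$, then $\nu_{m,S}(B(x,r))\ge br^d\ge r^\gamma/2$. If $1/m\le r\le1$, the ball contains at least $\lfloor rm\rfloor^d$ blocks, so its mass is at least $2^{-d-1}r^d$. Hence $(\nu_{m,S},\mu)\in\cD_\gamma$.

\paragraph{Step 1: $n\to\infty$ and $\kappa\to0$.}
Take $\nu=\mu$. If $f^*$ is nonzero but vanishes on half of the cube, then $\hat f=0$ with probability at least $2^{-n}$. So $n\to\infty$.

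Suppose that $\kappa\ge\kappa_0>0$ along a subsequence. Fix $s\le1/2$ with $s^d\le\kappa_0$, and take $f^*(x)=c\prod_i\sin(\pi x_i/s)$ with $c>0$ small enough that $f^*\in\cF_\beta$. Then $\kappa\|D\hat f\|_2^2\le J(0)\le c^2$. So the alternating sum of $\hat f$ over the corners of $x+[0,s]^d$ has modulus at most $c$. The corresponding sum for $f^*$ is $\pm2^df^*(x)$, whose modulus exceeds $2c$ on a subset of $[0,1-s]^d$ of positive volume. This contradicts the convergence of $\hat f$ to $f^*$ in measure.

Now define
\[
m=\big\lfloor\min\{\kappa^{-1/(\gamma'+d)},\ n^{1/\gamma'}\}\big\rfloor\to\infty .
\]
After passing to a subsequence, one of two cases holds throughout:
\[
\text{(A)}\quad\kappa\asymp m^{-\gamma'-d},\qquad\qquad\text{(B)}\quad n\asymp m^{\gamma'} .
\]

\paragraph{Step 2: Eventually $\lambda\le m$.}
Suppose that $\lambda>m$ along a subsequence. Take $f^*=1$ and the source $\nu_{m',\{0\}}$ with $m'=\lceil\lambda/\log\lambda\rceil$. It has $o(\lambda^d)$ atoms, and its background mass is $b=o(\lambda^{d-\gamma'})$.

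Given any $j$ points, sum the multilinear hat functions of mesh $1/\lambda$ that are nonzero at one or more of them. The result $g$ satisfies $0\le g\le1$, equals $1$ at the given points, and has $\Pen(g)\lesssim\kappa\lambda^dj$.

In case (A), apply this to the atoms. The expected data term in $J(g)$ is at most $b=o(\kappa\lambda^{2d})$. In case (B), apply it to the atoms and the sampled background points. The expected number of the latter is $nb=o(\lambda^d)$, and the data term vanishes. In either case,
\[
\kappa\lambda^{2d}\,\E\|\hat f\|_2^2\le\E J(\hat f)\le\E J(g)=o(\kappa\lambda^{2d}).
\]
So $\hat f\to0$ although $f^*=1$, a contradiction.

\paragraph{Step 3: The staircase.}
The identity in this step underlies the classical failure of the sharp Markov property of the Brownian sheet for triangles; see \cite{DW}. Put
\[
N=\lceil m^{\beta/(d-1-\beta)}\rceil,\qquad\ell=d/N,\qquad t(x)=x_1+\dots+x_d-1,\qquad T=\{x\in[0,1]^d:t(x)<0\}.
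\]
Let $T_N$ be the union of the cubes $(j+[0,1]^d)/N$ over $j\in\mathbb Z_{\ge0}^d$ with $\sum_ij_i<N$. Then $T\subseteq T_N\subseteq[0,1]^d\cap\{t\le\ell\}$.

Let $S$ consist of the origin and the points $j/N\in[0,1]^d$ with $N\le\sum_ij_i\le N+d-1$. Then $|S|\lesssim N^{d-1}$. Summing the corner formula over the cubes of $T_N$ gives
\begin{equation}\label{eq:stair}
\int_{T_N}Du=\sum_{s\in S}c_su(s),\qquad|c_s|\le2^d .
\end{equation}
To see that all other corners cancel, note that the coefficient of $u(j/N)$ is the coefficient of $z^j$ in
\[
\prod_i(z_i-1)\sum_{\sum j_i<N}z^j=(-1)^d-\prod_i(z_i-1)\sum_{\sum j_i\ge N}z^j .
\]

Let $g=t^{d-1}\chi$, where $\chi\ge0$ is a fixed smooth function with compact support in $(0,1)^d$ that does not vanish identically on $\{t=0\}$. Integrating first in $x_1$ gives
\[
\int_TDg=(d-1)!\int\chi(1-x_2-\dots-x_d,\,x_2,\dots,x_d)\,dx_2\cdots dx_d>0 .
\]
Scale $\chi$ so that $\int_TDg=1$.

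Let $\psi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $\ell\le\rho\le d$, put $g_\rho=g\,\psi(t/\rho)$. Then $g_\rho=g$ on $S$. The derivatives of $g_\rho$ of order $j\le d$ are $O(\rho^{d-1-j})$, and its support has volume $O(\rho)$. Hence
\begin{equation}\label{eq:cutoff}
\sum_I\|\partial_Ig_\rho\|_2^2\lesssim1/\rho .
\end{equation}

Take the source $\nu_{m,S}$, and let $f^*(x)=c_0\,g_\ell(mx-k)$ on the $k$th block. This function has supremum norm $\lesssim c_0N^{1-d}$ and Lipschitz constant $\lesssim c_0mN^{2-d}$. Its $\beta$-H\"older constant is therefore $\lesssim c_0m^\beta N^{-(d-1-\beta)}\le c_0$. So $f^*\in\cF_\beta$ for a small constant $c_0>0$, and $\|f^*\|_\infty\to0$.

\paragraph{Step 4: The minimum of $J$ is small.}
Put $\Lambda=\kappa m^{2d}\le m^{d-\gamma'}$. We claim that $\E J(\hat f)\lesssim\Lambda$.

Compare $\hat f$ with the function equal to $c_0\,g_{\rho_k}(mx-k)$ on the $k$th block and to zero outside the cube. This function agrees with $f^*$ at every atom. By \eqref{eq:pen}, \eqref{eq:cutoff} and $\lambda\le m$, its penalty is $\lesssim\Lambda\,m^{-d}\sum_k1/\rho_k$.

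In case (A), take $\rho_k=d$. The expected data term is then $\lesssim b\lesssim\Lambda$.

In case (B), let $\rho_k$ be half the minimum of $|t(mx-k)|$ over the sampled background points $x$ in the block, clipped to $[\ell,d]$. If there are no such points, take $\rho_k=d$. When $\rho_k=\ell$, the comparison function equals $f^*$ on the block. When $\rho_k>\ell$, both functions vanish at its background points. So the data term is zero. Since $t$ has a bounded density under $\mu$, summing over background points gives
\[
\E[1/\rho_k]\lesssim1+nbm^{-d}\log N\lesssim1+m^{\gamma'-\gamma}\log N\lesssim1 .
\]
This proves the claim.

\paragraph{Step 5: The fit is not small.}
We have $N^{2(d-1)}\asymp m^{\gamma_+-d}$. The number of pairs $(k,s)$ is thus $\lesssim m^{(\gamma_++d)/2}$, while $n\ge m^{\gamma'}$. By Chernoff's bound, with probability tending to one each pair is drawn at least half its expected number of times. By Markov's inequality, this event and the bound $J(\hat f)\lesssim\Lambda$ hold together with probability at least $1/2$.

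Assume both, and put $u_k(x)=\hat f((k+x)/m)/c_0$ for $x\in[0,1]^d$. Then
\[
\frac1{m^d}\sum_k\|Du_k\|_\mu^2\lesssim1,\qquad\frac1{m^d|S|}\sum_k\sum_{s\in S}(u_k(s)-g(s))^2\lesssim\Lambda .
\]
By \eqref{eq:stair} and the Cauchy--Schwarz inequality,
\[
\frac1{m^d}\sum_k\Big(\int_{T_N}D(u_k-g)\Big)^2\lesssim|S|^2\Lambda\lesssim m^{\gamma_+-\gamma'}\to0 .
\]
Since $|T_N\setminus T|\to0$, there is a constant $C$ such that eventually at least half of the blocks satisfy
\begin{equation}\label{eq:good}
\|Du_k\|_\mu\le C,\qquad\int_TDu_k\ge1/2 .
\end{equation}

These two conditions imply $\int(1\wedge u_k^2)\,d\mu\gtrsim1$. Otherwise some sequence of functions satisfying \eqref{eq:good} would tend to zero almost everywhere, with mixed derivatives converging weakly in $L^2(\mu)$ to a function $F$. By the corner formula, $F$ would integrate to zero over almost every box. Then $F=0$, contrary to $\int_TF\ge1/2$.

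Hence $\int(1\wedge\hat f^2)\,d\mu\gtrsim1$ with probability at least $1/2$. Since $\|f^*\|_\infty\to0$, the risk does not tend to zero. This contradiction proves (a).

\subsection*{Part (b)}

Fix $\gamma'$ with $\max(\gamma,d)<\gamma'<\gamma_-$, and take
\[
\tau=1/n,\qquad\lambda=n^{1/\gamma'},\qquad\ell=\lambda^{-(\gamma'+d)/(2d)},\qquad r=\frac1{\lambda\log n}.
\]
Then $\kappa\asymp\ell^{2d}$, $\ell\le1/\lambda$ and $nr^\gamma\to\infty$. By Lemma~\ref{lm:basic}(c), $n\hat\nu(B(X,r))\to\infty$ in probability. This limit and those below are uniform over the source and $f^*$.

Extend $f^*$ to $\R^d$ with support in $[-1,2]^d$ and H\"older norm $\lesssim1$. Let $f_\rho$ be its mollification at scale $\rho\le1$. Then $\|f^*-f_\rho\|_\infty\lesssim\rho^\beta$, and $\|\partial_If_\rho\|_\infty\lesssim\rho^{\beta-|I|}$ for $I\ne\varnothing$. By linearity, $\hat f$ is the sum of the fits to the noise, to $f^*-f_{1/\lambda}$, and to $f_{1/\lambda}$.

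\paragraph{The noise.}
By Lemma~\ref{lm:basic}(b), the conditional variance at $X$ is at most $\sigma^2P(X)$, and
\[
P(X)\le4d\lambda r+\frac2{n\hat\nu(B(X,r))}\to0\quad\text{in probability.}
\]

\paragraph{The rough part.}
Let $\hat f_1$ be the fit to $f^*-f_{1/\lambda}$. The comparison function $f_\ell-f_{1/\lambda}$ has objective value $\lesssim\ell^{2\beta}+\kappa\ell^{2\beta-2d}\asymp\ell^{2\beta}$. The term $I=\varnothing$ in \eqref{eq:pen} then gives
\[
\|\hat f_1\|_2^2\lesssim\frac{\ell^{2\beta}}{\kappa\lambda^{2d}}\asymp\lambda^{(\gamma'-d)(1-\beta/d)-2\beta}\to0,
\]
because $\gamma'<\gamma_-$.

\paragraph{The smooth part.}
Let $v$ be $f_{1/\lambda}$ minus its fit. By Lemma~\ref{lm:basic}(a), $\|v\|_{\hat\nu}^2+\Pen(v)\le\Pen(f_{1/\lambda})\lesssim\kappa\lambda^{2d}$. Hence $\|\partial_Iv\|_2^2\lesssim\lambda^{2|I|}$ and $\sum_iv(X_i)^2\lesssim\lambda^d$.

Let $Q=x+[-r,r]^d$. To bound the oscillation of $v$ on $Q$, subtract its mean over $Q$, apply the one-dimensional Sobolev inequality in each coordinate, and use Poincar\'e's inequality for the undifferentiated term. If $Q$ contains a sample point, we obtain
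\[
v(x)^2\lesssim\sum_{I\ne\varnothing}r^{2|I|-d}\int_Q(\partial_Iv)^2+\sum_{i:\,X_i\in Q}v(X_i)^2 .
\]
The integral of the right side over $x$ is $\lesssim(\lambda r)^2+(\lambda r)^d\to0$. Since $B(X,r)$ contains a sample point with probability tending to one, $v(X)\to0$ in probability.

Finally, $\|f^*-f_{1/\lambda}\|_\infty\to0$. Thus $\hat f(X)-f^*(X)\to0$ in probability, uniformly, and the risk tends to zero. \qed

\end{document}
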